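# Decidability of Run-Time Errors in Finite-Data Parallel Programs under Miné's Path Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miné defines a weakly consistent memory model by nine rules that rewrite the control paths of each thread, and over-approximates it with a static analysis. We ask which rules must be given up before errors can be decided exactly. We consider finite-data load/store programs without synchronization primitives. Expressions are polynomials and, as in Miné's semantics, simplifications must be valid over the reals. We prove that the full model is undecidable and that exactly two sets of rules are maximal among the decidable ones. One omits the reordering of assignments, and the other omits the reordering of guards before assignments. Both are PSPACE-complete, although both admit every behavior of total store ordering. We also show that removing a rule can destroy decidability. Two of the reordering rules generate a model that is decidable but not primitive recursive. Adding assignment propagation and expression simplification makes it undecidable, because the removal of a false dependency can test an unbounded counter for zero. Adding sub-expression elimination as well makes it PSPACE-complete. The undecidability results also hold under Miné's real-time scheduler.

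*Keywords:* parallel programs, weak memory models, program transformations, run-time errors, decidability.

## 1. Introduction

The errors of a parallel program depend on the optimizations performed by the compiler and the processor. To account for them, Miné [17, §3.4] lists nine elementary transformations of control paths. An error is possible if it occurs in some interleaving of transformed paths. He then bounds the possible errors with an interference analysis, and observes that the bound is not tight.

In this article, we ask whether the errors can be computed exactly when variables range over a finite set and, if not, which transformations are responsible. Each set $R\subseteq\{1,\dots,9\}$ of rules generates a memory model, and hence an error reachability problem $\mathrm{Reach}(R)$. Decidability has been studied for many hardware and language models (Sec. 5), but to our knowledge not for these. Miné's rules do more than reorder accesses: they create variables, merge reads, and rewrite expressions according to their algebraic meaning.

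We work with load/store programs whose expressions are polynomials and, except in Sec. 4.4, without synchronization primitives. Figure 1 summarizes the results. Rule 3 swaps two assignments, rule 5 moves a guard before an assignment, and rule 6 moves a local assignment before a guard. Rules 7, 8 and 9 are assignment propagation, sub-expression elimination and expression simplification.

| Rule set $R$ | $\mathrm{Reach}(R)$ | Theorem |
|---|---|---|
| $3\notin R$ | PSPACE-complete | 3.1 |
| $\{3,7,8,9\}\subseteq R$ and $5\notin R$ | PSPACE-complete | 3.3 |
| $\{3,5\}\subseteq R$ | undecidable | 4.1 |
| $\{3,6,7,9\}\subseteq R$ and $8\notin R$ | undecidable | 4.3 |
| $\{3\}$ or $\{3,4\}$ | PSPACE-complete | 4.4 |
| $\{3,6\}$ or $\{3,4,6\}$ | decidable, not primitive recursive | 4.4 |

*Figure 1. Results proved in the article.*

The first three lines answer our question. One must give up rule 3 or rule 5, and giving up either one alone is enough. Giving up rule 5 leaves the more permissive model. Loads may still be hoisted across any number of loop iterations. Between two guards, stores may still overtake loads and stores, and false dependencies may be removed. Errors can nevertheless be decided in polynomial space, whereas the problem is not primitive recursive for the much stricter total store ordering (TSO) [5].

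The fourth line has a different cause. When rule 5 is absent, no store ever crosses a guard. However, by propagating and simplifying expressions, the optimizer computes with polynomials whose coefficients are unbounded, even though the program's values are bounded. The program can observe whether a coefficient has cancelled, because only then can two particular loads be swapped. Along the increasing chain

$$\emptyset\ \subset\ \{3,6\}\ \subset\ \{3,6,7,9\}\ \subset\ \{3,6,7,8,9\}\ \subset\ \{1,\dots,9\},$$

the problem is thus successively PSPACE-complete, decidable but not primitive recursive, undecidable, PSPACE-complete, and undecidable.

Figure 1 covers 412 of the 512 rule sets, including every superset of $\{6,7,9\}$ and every subset of the reordering rules $\{3,4,5,6\}$. We do not classify the others.

### Organisation

Section 2 defines the models and extracts ordering constraints from the rules. Section 3 presents the models decidable in polynomial space, and Sec. 4 the harder ones. Section 5 discusses related work and Sec. 6 concludes. Proofs are in Appendix A.

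### Notations

Shared variables are written in upper case and local variables in lower case. Concatenation of paths is written $\cdot$, and $\mathit{var}(e)$ is the set of variables of an expression $e$. The statement $s[e'/e]$ is obtained from $s$ by replacing any chosen occurrences of $e$ by $e'$. The target of an assignment is never replaced.

## 2. Parallel Programs and Path Transformations

### 2.1. Syntax

A program has finitely many threads and shared variables. Each thread also has its own local variables. All variables are initially 0. Expressions are built from variables and rational constants with $+$, $-$ and $\times$.

A thread is built with sequences, conditionals and loops from the following primitive statements, where $e$ contains only local variables:

- *loads* $a\leftarrow X$;
- *stores* $X\leftarrow e$;
- *computations* $a\leftarrow e$;
- *guards* $e\bowtie 0?$, where $\bowtie$ is a comparison.

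As in [17], a thread spawns a set of *control paths*. These are finite sequences of primitive statements, in which guards record the branches taken. We allow a non-deterministic condition $*$, which contributes the guard $0=0?$ whichever branch is taken. A *block* is a maximal guard-free factor of a path.

A program comes with an explicitly listed finite set $\mathcal D\subset\mathbb Z$ containing 0 and 1. Every right-hand side must take its value in $\mathcal D$ whenever its variables do. This is our finite-data hypothesis. By interpolation, every operation on $\mathcal D$ can be expressed. In particular, for $v\in\mathcal D$, we write $[a=v]$ for the Lagrange polynomial in $a$ that is 1 at $v$ and 0 elsewhere on $\mathcal D$.

### 2.2. Transformed Semantics

The following are the rules of [17, §3.4], with the same numbering, restricted to polynomial expressions.

**Definition 2.1 (Path transformations).** Let $x,x_1,x_2$ be shared or local variables, and let $g,g'$ be guards.

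1. $x\leftarrow e_1\cdot x\leftarrow e_2\ \rightsquigarrow\ x\leftarrow e_2$, if $x\notin\mathit{var}(e_2)$.
2. $x\leftarrow x\ \rightsquigarrow\ \epsilon$.
3. $x_1\leftarrow e_1\cdot x_2\leftarrow e_2\ \rightsquigarrow\ x_2\leftarrow e_2\cdot x_1\leftarrow e_1$, if $x_1\neq x_2$, $x_1\notin\mathit{var}(e_2)$ and $x_2\notin\mathit{var}(e_1)$.
4. $g\cdot g'\ \rightsquigarrow\ g'\cdot g$.
5. $x\leftarrow e\cdot g\ \rightsquigarrow\ g\cdot x\leftarrow e$, if $x$ does not occur in $g$.
6. $g\cdot a\leftarrow e\ \rightsquigarrow\ a\leftarrow e\cdot g$, if $a$ is local and does not occur in $g$.
7. $x\leftarrow e\cdot s\ \rightsquigarrow\ x\leftarrow e\cdot s[e/x]$, if $x\notin\mathit{var}(e)$ and $e$ contains only local variables.
8. $s_1\cdots s_n\ \rightsquigarrow\ b\leftarrow e\cdot s_1[b/e]\cdots s_n[b/e]$, if $b$ is a fresh local variable and no $s_i$ assigns a variable of $e$.
9. $s\ \rightsquigarrow\ s[e'/e]$, if $e$ and $e'$ contain only local variables and agree in all real environments, that is, are equal as polynomials.

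Miné's remaining side-conditions concern blocking, errors and non-determinism, and hold automatically for polynomials.[^1] In a transformed path, shared variables are read only by assignments to local variables, since no rule introduces one into a guard or the right-hand side of a store. In particular, rule 2 never deletes a store.

[^1]: Some restriction on inserted expressions is needed. With division, rule 8 as stated in [17] can insert $b\leftarrow 1/((X-X)+1)$, which is error-free in every environment, and then separate the two reads of $X$. A concurrent store $X\leftarrow1$ can then cause a division by zero in a program that contained no division.

An *$R$-derivative* of a path is obtained by applying rules of $R$ finitely many times, in any context. Given one path per thread, a *run* is a sequentially consistent execution of an interleaving of their prefixes in which all guards hold. We fix a shared error flag $E$ and call a run *successful* if it ends by storing 1 into $E$. An observer evaluating $1/(1-E)$ would then have a run-time error.

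A program is *$R$-unsafe* if some $R$-derivatives of its control paths have a successful run. The problem $\mathrm{Reach}(R)$ asks whether a given program is $R$-unsafe.

### 2.3. Witness Semantics

Derivations can be arbitrarily long, so we describe their effect directly on the original paths.

Fix one path per thread, transformed or not. A *read* is an occurrence of a shared variable in a right-hand side, and an *access* is a read or a store. The *writes* are the stores, together with an initial write of 0 to each shared variable. A *witness* consists of:

- a total order $<$ on the writes, with the initial writes first;
- a value for each store;
- for each read $r$, a write $\mathit{src}(r)$ to the same variable, called its *source*;
- a store $y^*$ of the value 1 into $E$.

We set $\mathit{src}(y)=y$ for a store $y$. A witness must satisfy three conditions.

- **(Val)** When a path is executed ignoring its guards, with each read returning the value of its source, each store computes its given value.
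- **(Grd)** In that execution, a guard holds whenever a store $y\le y^*$ follows it in its path.
- **(Coh)** Let $x$ precede $x'$ in a path, both being accesses to the same variable. If $x'$ is a store, then $\mathit{src}(x)<x'$. If $x$ is a store, then $x\le\mathit{src}(x')$.

No order is imposed between two reads, even of the same variable.

By (Coh), if a read has its source in its own block, this source is the last preceding store to the variable. We can therefore evaluate a block symbolically. The value of each local variable on entry is an indeterminate. A read whose source is in the block returns the polynomial computed by that source. A read with any other source $u$ returns an indeterminate $\xi_u$. The polynomial obtained for a store is its *formula*.

When $1\in R$, we call a store $y\ne y^*$ *silent* if no other thread reads from it and its successor for $<$ is a store to the same variable in the same block. By (Coh), a silent store is read only within its block. When $1\notin R$, no store is silent.

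We consider three further conditions.

- **(Ord)** If an access $x$ precedes a store $y$ in a path, then $\mathit{src}(x)<y$.
- **(Blk)** The same holds whenever a guard lies between $x$ and $y$.
- **(Dep)** If $\xi_u$ occurs in the formula of a non-silent store $y$, then $u<y$.

As formulas are polynomials, a dependency that cancels does not count in (Dep).

**Theorem 2.2.** *If a program is $R$-unsafe, then some choice of its control paths has a witness. The witness can be chosen to satisfy (Ord) if $3\notin R$, and (Blk) and (Dep) if $5\notin R$.*

*Proof.* In Appendix A.1. ∎

## 3. Models Decidable in Polynomial Space

### 3.1. Semantics Without Rule 3

The *stale-read machine* interleaves paths made of loads, stores, computations and guards. In place of a shared memory, it keeps a set $S_t(X)$ of values for each thread $t$ and shared variable $X$. These sets are initially $\{0\}$.

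- A load of $X$ by $t$ returns any element of $S_t(X)$.
- A store of $v$ into $X$ by $t$ sets $S_t(X)$ to $\{v\}$, and adds $v$ to $S_{t'}(X)$ for all $t'\ne t$.

Computations and guards have their usual meaning. The machine *succeeds* when it stores 1 into $E$.

**Theorem 3.1.** *Let $3\notin R$.*

1. *If $8\notin R$, a program is $R$-unsafe if and only if it is $\emptyset$-unsafe.*
2. *If $8\in R$, a program is $R$-unsafe if and only if the stale-read machine succeeds on some choice of its control paths.*

*In both cases, $\mathrm{Reach}(R)$ is PSPACE-complete.*

*Proof.* In Appendix A.2. ∎

These 256 rule sets thus define only two notions of safety. The second accounts for every TSO execution. To simulate one, the machine performs the stores in the order in which they reach memory, and runs each thread's other statements just before its next store. A TSO load of $X$ returns either the thread's last store to $X$, or a value held by the memory after that store and before the thread's next store reaches it. That value belongs to $S_t(X)$.

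### 3.2. Semantics Without Rule 5

With rule 3, stores can move within their block, as far as the dependencies that survive simplification allow. We describe the possibilities with objects of polynomial size.

**Definition 3.2 (Plans).** A *plan* for a block of a control path consists of the following choices.

1. A set of *forwarded* loads, each preceded in the block by a store to its variable.
2. A partition of the other loads into *classes*. The loads of a class read the same variable, with no store to it between them.
3. A set of *deleted* stores, empty if $1\notin R$. Each is followed in the block by another store to its variable, and all loads of that variable between it and the next such store are forwarded.
4. A total order on the classes and the undeleted stores.

Formulas are computed as in Sec. 2.3. A forwarded load returns the formula of the last preceding store to its variable, and a load of class $\kappa$ returns $\xi_\kappa$. The total order must satisfy two constraints:

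- it agrees with the block on any two items that concern the same variable, if at least one is a store;
- it places $\kappa$ before each undeleted store whose formula contains $\xi_\kappa$.

A *normal form* for the plan is a guard-free path that proceeds in three phases. It first saves the entry values of the local variables it needs. It then performs, in the order of the plan, one load per class and one store of its formula per undeleted store. It finally gives each of the program's local variables its symbolic value at the end of the block.

**Theorem 3.3.** *Let $\{3,7,8,9\}\subseteq R$ and $5\notin R$. A program is $R$-unsafe if and only if the stale-read machine succeeds on some choice of its control paths after each block is replaced by a normal form for some plan. The problem $\mathrm{Reach}(R)$ is PSPACE-complete.*

*Proof.* In Appendix A.3. ∎

These models contain rule 8, so they include those of Sec. 3.1. The inclusion is strict. In the program with threads $a\leftarrow X;\,Y\leftarrow1$ and $b\leftarrow Y;\,X\leftarrow1$, rule 3 allows the outcome $a=b=1$, which (Ord) forbids.

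## 4. Undecidable and Non-Primitive-Recursive Models

We write $\mathbf{loop}\,\{B_i\}_i$ for

$$\mathbf{while}\ *\ \mathbf{do}\ \big((\mathbf{if}\ *\ \mathbf{then}\ B_1);\ \dots;\ (\mathbf{if}\ *\ \mathbf{then}\ B_n)\big).$$

This executes any finite sequence of the $B_i$, separated by variable-free guards. Our programs do not branch on loaded values inside loops. They accumulate checks in a product and test it once, at the end. Local variables of different threads are distinct even when they have the same name.

### 4.1. Moving Guards Before Assignments

Rules 3 and 5 together let the accesses to one variable run arbitrarily far ahead of the accesses to another. This allows us to adapt the known reductions from Post's correspondence problem [5, 6, 10].

Let $(u_i,v_i)_i$ be an instance over the alphabet $\{1,2\}$, and let $\mathcal D=\{0,\dots,4\}$. The program is given in Fig. 2, where `ask` is extended to words letter by letter.

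```
ask(V,m):     V ← m;   a_V ← V;   k_V ← k_V × [a_V = m+2]
answer(V,m):  a_V ← V;   k_V ← k_V × [a_V = m];   V ← m+2

thread 1:  k_X ← 1;  k_Y ← 1;
           loop { ask(X,u_i); ask(Y,v_i); n ← 1 }_i ;
           f ← E;
           if k_X × k_Y × n × [f = 2] = 1 then E ← 1

thread 2:  k_X ← 1;  k_Y ← 1;
           loop { answer(X,m); answer(Y,m) }_(m = 1,2) ;
           if k_X × k_Y = 1 then E ← 2
```

*Figure 2. Encoding Post's correspondence problem.*

**Theorem 4.1.** *If $\{3,5\}\subseteq R$, then $\mathrm{Reach}(R)$ is undecidable, even for two threads.*

*Proof.* In Appendix A.4. ∎

Theorems 3.1, 3.3 and 4.1 together answer the question of the introduction.

**Corollary 4.2.** *The maximal sets $R$ for which $\mathrm{Reach}(R)$ is decidable are $\{1,\dots,9\}\setminus\{3\}$ and $\{1,\dots,9\}\setminus\{5\}$. For both, the problem is PSPACE-complete.*

### 4.2. Removing False Dependencies

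Not every subset of these two sets is decidable. To show this, we simulate a *queue automaton*. This is a finite automaton with an initial state $\sigma_0$, a final state $\sigma_f$ and one FIFO queue. Its transitions $(\sigma,!m,\sigma')$ and $(\sigma,?m,\sigma')$ respectively send and receive a letter $m$. We use two known facts.

- It is undecidable whether $\sigma_f$ can be reached with an empty queue [8].
- If the queue may lose messages, reachability of $\sigma_f$ has no primitive recursive decision procedure [20].

We encode states and letters as positive elements of $\mathcal D$, and define

$$q(z)=\prod_{v\in\mathcal D}(z-v).$$

This polynomial is non-zero, but vanishes on every value that the program can hold. The program is given in Fig. 3.

```
send(V,m):  (if 0 = 0 then V ← m);  (if 0 = 0 then V ← 0)
recv(V,m):  a ← V;  k ← k × [a = m];  a ← V;  k ← k × [a = 0]

step(σ,!m,σ'):  h ← h × [st = σ];  st ← σ';  send(X,m);  d ← c + q(z);  c ← d
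step(σ,?m,σ'):  h ← h × [st = σ];  st ← σ';  recv(Y,m);  d ← c − q(z);  c ← d

control:  z ← Z;  k ← 1;  h ← 1;  st ← σ_0;
          loop { step(τ) }_(τ a transition) ;
          o ← c + q(z');   z' ← Z;   f ← F;
          if k × h × [st = σ_f] × [f = 1] × [z = 1] × [z' = 0] = 1 then E ← 1

echo:     Z ← 1;  k ← 1;
          loop { recv(X,m); send(Y,m) }_(m a letter) ;
          if k = 1 then F ← 1
```

*Figure 3. Encoding a queue automaton.*

Rules 3 and 6 let the control thread perform its receptions early. This provides a queue, which is lossy because a thread may miss a store.

The remaining statements detect losses. At run time, $c$ is always 0. Symbolically, it has increased by $\delta\,q(z)$ at the end of the loop, where $\delta$ is the number of sends minus the number of receptions. The final test requires $z'\leftarrow Z$ to overtake $z\leftarrow Z$. This load cannot overtake the assignment to $o$, which needs the old value of $z'$. That assignment, in turn, can overtake $z\leftarrow Z$ only if $\delta=0$.

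**Theorem 4.3.** *If $\{3,6,7,9\}\subseteq R$ and $8\notin R$, then $\mathrm{Reach}(R)$ is undecidable, even for two threads.*

*Proof.* In Appendix A.5. ∎

Rule 8 defeats this construction, since it can hoist each of these loads into a fresh variable whatever the value of $\delta$.

### 4.3. Reordering Alone

If only reordering rules are kept, the lossy queue remains but the zero test disappears.

**Theorem 4.4.** *For $R=\{3,6\}$ and $R=\{3,4,6\}$, $\mathrm{Reach}(R)$ is decidable but not primitive recursive. For $R=\{3\}$ and $R=\{3,4\}$, it is PSPACE-complete.*

*Proof.* In Appendix A.6. ∎

### 4.4. Programs With a Real-Time Scheduler

In the scheduled semantics of [17, §4.2–4.3], threads have distinct priorities and only the ready thread of highest priority runs. A thread that executes **yield** sleeps, and may wake up after any statement, including the **yield** itself. No transformation applies to a factor containing a **yield**. These restrictions do not restore decidability.

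**Theorem 4.5.** *Theorems 4.1 and 4.3 also hold in the scheduled semantics, for two threads whose only synchronization primitive is **yield**.*

*Proof.* In Appendix A.7. ∎

## 5. Related Work

### 5.1. Transformation-Based Memory Models

The rules and the semantics they generate are due to Miné [17], who relates them to the approach of Saraswat et al. [19]. Lahav and Vafeiadis [15] study which relaxed models can be explained by transformations. Pugh [18] observed that reusing a loaded value conflicts with coherence, and Batty et al. [7] discuss the difficulty that dependency removal creates for language semantics. These works concern the adequacy of models, not their decision problems.

### 5.2. Undecidable Models

Atig et al. [5, 6] proved that letting writes overtake reads leads to undecidability. Reachability is also undecidable for POWER [1], the promising semantics [3], and release/acquire, even without read-modify-write operations [9].

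Conrado et al. [10, Thm. 7.1] prove undecidability for the Relaxed model with two threads that check each other's writes on two locations. Theorem 4.1 uses the same idea. What it adds is that rules 3 and 5 suffice, and that the reduction remains correct under all nine rules.

Theorem 4.3 relies on a different mechanism. Without rule 5, no store in Fig. 3 ever overtakes an access. Counting messages to exclude losses is a familiar idea (see, e.g., Mayr [16]). We know of no earlier result in which the counting is done by the elimination of a false dependency.

### 5.3. Decidable Models

Reachability is decidable but not primitive recursive for TSO and PSO [5], and for two forms of causal consistency [14]. The decidable model NSW [6] also relaxes the order between reads, but does not let writes overtake reads. Theorem 3.3 allows this last relaxation between guards, together with algebraic removal of dependencies. Its low complexity comes from the lack of coherence between reads, which turns queues of old values into sets.

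Describing weak behaviors by reads from the past is the idea of the load-buffer semantics of TSO [2] and of the invalidation buffers of WMM [21]. Non-atomic reads in the OCaml model [11] are similarly unordered. Our machines follow these ideas. The decision procedure of Thm. 4.4 uses well-structured transition systems [4, 12], as does [2].

## 6. Conclusion

For finite-data load/store programs with polynomial expressions, we determined the maximal decidable fragments of Miné's memory model. No terminating analysis can be exact for all nine rules. If guards are not moved before assignments, the other eight rules admit an exact analysis in polynomial space. Decidability is not preserved when further rules are removed: dropping sub-expression elimination as well makes the problem undecidable again.

Several questions remain open. We have not classified 100 rule sets, all containing rule 3 and omitting rule 5. Among them, $\{3,7,9\}$ seems to require deciding a purely algebraic question about a single block. Our upper bounds do not cover mutexes or priorities. Finally, Thm. 4.3 relies on simplification over the reals. With fixed-width modular arithmetic, our construction tests $\delta$ at best modulo a constant, and we do not know whether the problem remains undecidable.

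## Appendix A. Proof of Theorems

### A.1. Proof of Theorem 2.2

Take a successful run of derivatives, ending with the store $y^*$. Extend it to an interleaving of the whole paths, ignoring the remaining guards. Order the writes as they are executed, and let the source of a read be the latest write to its variable. This is a witness for the derivatives, and it satisfies all six conditions.

It remains to undo one step $p\rightsquigarrow p'$ in one thread, turning a witness for $p'$ into one for $p$. We must preserve (Val), (Grd) and (Coh) for every rule, (Ord) for every rule but 3, and (Blk) and (Dep) for every rule but 5.

In each case below, the statements common to $p$ and $p'$ compute the same values. A guard that precedes such a store in $p$ also precedes it in $p'$. This gives (Val) and (Grd), except for the store restored by rule 1, which is treated there. Any read we add takes as source an initial write, a store of its own thread, or a write that its thread already reads. Hence added reads never make a silent store non-silent.

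**Rules 2, 4 and 9.** The accesses, their order, their separation by guards and the formulas are unchanged. We keep the witness.

**Rule 3.** By the side-conditions, if the two assignments access a common shared variable, they both only read it. So (Coh) is unaffected. They are independent and lie in one block, so (Blk) and the formulas are unaffected too.

**Rule 5.** A guard contains no access, so the order of accesses is unchanged.

**Rule 6.** The order of accesses is again unchanged. An access separated from a later store by a guard in $p$ is also separated from it in $p'$, so (Blk) is preserved.

The assignment $a\leftarrow e$ begins a block of $p$, and only the formulas of that block can change. Let $y$ be one of its stores. Its formula in $p$ is its formula in $p'$, with the entry value of $a$ replaced by the symbolic value of $e$. Any new indeterminate $\xi_u$ therefore has $u=\mathit{src}(r)$ for a read $r$ of $e$. In $p'$, a guard separates $r$ from $y$, so $u<y$ by (Blk). This proves (Dep).

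**Rule 7.** If $x$ is local, accesses and formulas are unchanged. Otherwise, $x\leftarrow e$ is a store $y$, and $p$ has additional reads of $x$ in the assignment just after $y$. We give them the source $y$. Their ordering constraints follow from those of $y$. They return the formula of $y$, which is the symbolic value of $e$, so no formula changes.

**Rule 8.** Each read in a replaced occurrence of $e$ receives the source of the corresponding read in $b\leftarrow e$. No variable of $e$ is assigned in between, so values and (Coh) are preserved. A store that follows the new read also follows the old one, with at least the same guards in between. This gives (Ord) and (Blk).

Formulas in the block of $b\leftarrow e$ are unchanged. Let $y$ be a store in a later block. Its formula in $p$ is its formula in $p'$, with the entry value of $b$ replaced by a polynomial in entry values and in the $\xi_{\mathit{src}(r)}$, for $r$ a read of $e$. As for rule 6, (Blk) in $p'$ gives $\mathit{src}(r)<y$.

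**Rule 1, with $x$ local.** The path $p$ has additional reads in $e_1$. Each receives as source the last preceding store to its variable in the path, or the initial write if there is none. Its ordering constraints follow from those of that write. The value of $e_1$ is overwritten without being used, so no formula changes.

**Rule 1, with $x$ shared.** The path $p$ has an additional store $y_1$ just before a store $y_2$ to the same variable. We insert $y_1$ immediately before $y_2$ in $<$, with the value that the path computes for it. Its ordering constraints and (Grd) follow from those of $y_2$. It is the source of no read and is silent, so (Dep) does not apply to it. A silent store whose successor was $y_2$ now has the successor $y_1$, and stays silent. ∎

### A.2. Proof of Theorem 3.1

**Lemma A.1.** *Consider paths made of loads, stores, computations and guards.*

1. *If they have a witness satisfying (Ord), the stale-read machine succeeds on them.*
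2. *If the machine succeeds on them, some of their $\{8\}$-derivatives have a successful run.*

*Proof.* (1) By (Ord), $<$ orders the stores of each thread as its path does. For each store $y\le y^*$ in increasing order, run its thread $t$ up to and including $y$.

Let $r$ be a load of $X$ met on the way. By (Ord), $\mathit{src}(r)<y$, so its source has been executed. By (Coh), this source is not earlier than the last store of $t$ to $X$. Its value is thus in $S_t(X)$, and we choose it. By (Val) and (Grd), the stores write their given values and the guards hold.

(2) A load of $X$ by $t$ returns the value most recently written to $X$ at some earlier instant, with no store of $t$ to $X$ between that instant and the load. At that instant, $t$ was at some position in its path. Rule 8 inserts $b\leftarrow X$ at this position and turns the load into $a\leftarrow b$. We do this for every executed load, ordering the insertions at one position by their instants. Executing each new load at its instant gives a successful run. ∎

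If $3\notin R$ and $8\in R$, Thm. 2.2 and Lemma A.1 give the second equivalence of the theorem.

Suppose now that $3,8\notin R$. Call *relaxed run* an interleaving of whole paths, executed ignoring guards, that contains a store $y^*$ of 1 into $E$ and satisfies (Grd). A successful run extends to a relaxed run. Conversely, a relaxed run yields a successful run if we cut each thread after its last store $y\le y^*$, or at its start if it has none.

We undo each step $p\rightsquigarrow p'$ while keeping a relaxed run. Without rule 8, all reads are loads.

- For rule 1, we execute the restored assignment immediately before the one that overwrites it.
- For rule 7 on a shared variable, a load has become a computation. We execute the restored load immediately after the preceding store, where it returns the same value.
- In all other cases, the sequence of accesses and the computed values are unchanged. Each guard preceding a store in $p$ also precedes it in $p'$.

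This proves the first equivalence.

In both cases, all values lie in $\mathcal D$, so states have polynomial size. Savitch's theorem gives membership in PSPACE.

Hardness holds for every $R$. A single thread with Boolean local variables can simulate a linear bounded automaton and execute $E\leftarrow1$ upon acceptance. It has no reads, so by Thm. 2.2 and (Grd) it is $R$-unsafe exactly when the automaton accepts. ∎

### A.3. Proof of Theorem 3.3

**Lemma A.2.** *Let $\{3,7,8,9\}\subseteq R$. For every plan of a block, some normal form for that plan is an $R$-derivative of the block.*

*Proof.* We proceed in five steps.

*Step 1: loads.* For each class $\kappa$ on a variable $X$, rule 8 inserts $b_\kappa\leftarrow X$ just before its first load, and turns its loads into computations. For each forwarded load of $X$, rule 8 inserts $b\leftarrow X$ just after the last preceding store to $X$, and rule 7 turns this new load into a computation. The only remaining loads are the $b_\kappa\leftarrow X$.

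*Step 2: self-updates.* Consider a computation $a\leftarrow e$ with $a\in\mathit{var}(e)$. We first place $b\leftarrow a$ just before it, with $b$ fresh. To do so, rule 8 inserts a dummy $b'\leftarrow0$, then inserts $b\leftarrow a$ before the dummy, and rule 3 swaps the two.

Rule 9 now rewrites each $a$ in $e$ as $(a+b)-b$. Rule 7 changes this to $(a+b)-a$, and rule 9 to $b$. After this step, no assignment reads its own target.

*Step 3: entry values.* For each local variable $a$ that is read before being assigned, apply rule 8 to the longest prefix that does not assign $a$. This puts a copy $\bar a\leftarrow a$ at the start and replaces every use of the entry value of $a$ by $\bar a$. Call *names* the variables $\bar a$ and $b_\kappa$. Each name is assigned once.

*Step 4: propagation.* We scan the statements after the copies from left to right. We keep the scanned part in the form $M\cdot K$, where $M$ consists of loads and stores, and $K$ of computations. The stores of $M$ and the computations of $K$ read only names, and $K$ assigns no name.

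Let $s$ be the next statement. Any local variable read by $s$ that is not a name is assigned in $K$. Its last assignment commutes with the statements after it in $K$. Rule 3 brings this assignment next to $s$, and rule 7 eliminates the variable from the right-hand side of $s$.

Once all such variables are eliminated, $s$ joins $K$ if it is a computation. Otherwise, rule 3 moves it across $K$ to the end of $M$. This is allowed for a load $b_\kappa\leftarrow X$ because $b_\kappa$ has not been used yet.

At the end, each store computes its formula in terms of names. Rule 9 removes the names that do not occur in this polynomial.

*Step 5: deletion and sorting.* In $M$, no load of its variable separates a deleted store from the next store to that variable. The deleted store also reads no name loaded after it. Rule 3 therefore makes the two stores adjacent, and rule 1 removes the first.

Two of the remaining statements of $M$ fail to commute in only two cases. Either they access the same variable and one is a store, or one loads a name that the other reads. In both cases, the plan orders them as $M$ does. Rule 3 can thus sort $M$ into the order of the plan by adjacent swaps. ∎

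**The equivalence.** If the machine succeeds on normal forms, the program is $R$-unsafe by Lemmas A.2 and A.1(2).

Conversely, suppose that the program is $R$-unsafe. Theorem 2.2 gives a witness satisfying (Blk) and (Dep). We define a plan for each block:

- a load is forwarded if its source is in the block;
- the other loads are grouped by source;
- the silent stores are deleted;
- the order is induced by $<$, a class with source $u$ being placed immediately after $u$.

By (Coh), no store to a variable separates two loads with the same source. Also by (Coh), a load of its variable between a silent store and its successor reads from the silent store, and so is forwarded. The two constraints on the order follow from (Coh) and (Dep). These are therefore plans.

Replace the blocks by normal forms. Keep the non-silent writes with their order and values, and give the load of each class the source of that class. This source is not silent, since it is read outside its block.

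By induction on the blocks, the program's local variables have unchanged values at block boundaries, and the stores have unchanged values. So (Val) and (Grd) hold. Within a block, (Coh) and (Ord) hold by the choice of the order. Between blocks, they follow from (Coh) and (Blk) for the original witness. By Lemma A.1(1), the machine succeeds.

**Complexity.** We simulate the machine non-deterministically, guessing a plan each time a thread enters a block. A block is no longer than the program, so plans have polynomial size.

To check a plan, we must decide whether $\xi_\kappa$ occurs in a formula, that is, whether the formula changes when $\xi_\kappa$ is set to 0. This is an identity test for straight-line programs over $\mathbb Q$, which is in coRP [13] and hence in PSPACE.

Normal forms need not be written out. For each thread, we keep its control point, its entry values, its plan, its position in the plan, and the values of the classes already loaded. To evaluate a store, we execute the original block according to the plan, with 0 for the classes not yet loaded. These do not occur in its formula, so the result is correct. Exit values are computed in the same way once all classes are loaded.

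By induction and the finite-data hypothesis, all these values lie in $\mathcal D$. The simulation thus uses polynomial space. Hardness was shown in A.2. ∎

### A.4. Proof of Theorem 4.1

We show that the program of Fig. 2 is $R$-unsafe if and only if the instance has a solution.

Suppose that a non-empty sequence of indices yields the same word $\gamma$ on both sides. Let thread 1 follow this sequence, untransformed, and let thread 2 follow the letters of $\gamma$.

In thread 2, rule 5 moves all the variable-free guards to the front. The statements of `answer(X,·)` commute with those of `answer(Y,·)` by rule 3. We can therefore arrange the answers in the order of the questions of thread 1. Execute each answer between the store and the load of its question. All checks succeed, thread 2 stores 2 into $E$, and thread 1 reads this value and stores 1.

Conversely, suppose that the program is $R$-unsafe, and take a witness from Thm. 2.2. All stores write constants of $\mathcal D$, so each check evaluates to 0 or 1.

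By (Grd), the final guard of thread 1 holds. Hence all its checks succeed, its sequence of indices is non-empty, and the source of $f\leftarrow E$ is the store $E\leftarrow2$. By (Coh), this store precedes $y^*$. By (Grd) again, all the checks of thread 2 succeed.

Let $\gamma$ be the word chosen by thread 2. Fix $V\in\{X,Y\}$, and let $\alpha$ be the word that thread 1 stores into $V$. In either thread, two consecutive loads of $V$ are separated by a store to $V$. By (Coh), their sources are strictly increasing, and the stores of each thread to $V$ are ordered as in its path.

The loads of thread 1 return the letters of $\alpha$ increased by 2, which only thread 2 stores. So $\alpha$ is a subsequence of $\gamma$. The loads of thread 2 return the letters of $\gamma$, which only thread 1 stores. So $\gamma$ is a subsequence of $\alpha$. Thus $\alpha=\gamma$ for both $X$ and $Y$, and the indices form a solution. ∎

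### A.5. Proof of Theorem 4.3

By Thm. 4.1, we may assume that $5\notin R$.

Consider a sequence of transitions leading from $\sigma_0$ to $\sigma_f$. A *matching* maps each reception to an earlier send of the same letter, and is strictly increasing. The sequence is an execution of the lossy automaton exactly when it has a matching. Let $\delta$ be its number of sends minus its number of receptions. It is an execution of the perfect automaton ending with an empty queue exactly when it has a matching and $\delta=0$.

**From an execution to a run.** Take a sequence with a matching and $\delta=0$. The control thread follows this sequence. The echo thread follows the letters received, and is not transformed.

*Receptions.* Taking the receptions in order, move the four statements of each `recv(Y,m)` to the left, until just after the matching `send(X,m)`. Since the matching is increasing, no reception crosses another. The statements crossed do not mention $a$, $k$ or $Y$, so rules 3 and 6 apply.

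A matched send is then scheduled as follows, with the checks executed as they come:

1. The control thread stores $m$ and then 0 into $X$, and the echo thread loads $X$ after each store.
2. The echo thread stores $m$ and then 0 into $Y$, and the control thread loads $Y$ after each store.

*The zero test.* Move the assignment $o\leftarrow c+q(z')$ to the left by rules 3 and 6. Whenever it meets an assignment to $c$ or $d$, first eliminate that variable from its right-hand side by rule 7. It arrives just after $z\leftarrow Z$ with a right-hand side equal to the polynomial $c+\delta\,q(z)+q(z')$.

As $\delta=0$, rule 9 removes $z$, and rule 3 moves the assignment before $z\leftarrow Z$. No statement between this assignment and $z'\leftarrow Z$ now mentions $z'$ or stores into $Z$. So rules 3 and 6 move $z'\leftarrow Z$ before $z\leftarrow Z$ as well.

Schedule $Z\leftarrow1$ between these two loads, and $F\leftarrow1$ before $f\leftarrow F$. All checks succeed, and the run is successful.

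**From a run to an execution.** Suppose that some $R$-derivatives have a successful run, with $5,8\notin R$.

Evaluate each whole path symbolically, with one indeterminate $\xi_\ell$ for each load $\ell$ and one for the initial value of each local variable. Neither thread loads a variable into which it stores, so rule 7 never rewrites a load. Inspection of the rules gives three invariants.

- **(a)** The statements of a derivative come from distinct statements of the original path, with the same symbolic values and, for assignments, the same targets.
- **(b)** Surviving assignments to the same variable keep their order.
- **(c)** The set of guards before a store never changes, and the number of guards before a load never increases.

Apart from the initial $Z\leftarrow1$, every store is immediately preceded by a guard. By (c), no store is deleted, and a surviving access that preceded a store still precedes it.

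*All checks succeed.* Every guard of the control thread precedes $E\leftarrow1$, and so holds. In particular, no store of a `send` is skipped. The product in the final guard has the symbolic value

$$\theta\prod_\ell[\xi_\ell=v_\ell].$$

Here $\ell$ ranges over the loads of the original path, and $v_\ell$ is the value expected of $\ell$. The constant $\theta$ is 1 if the chosen transitions lead from $\sigma_0$ to $\sigma_f$, and 0 otherwise.

Since the guard holds, $\theta=1$, and the polynomial contains every $\xi_\ell$. By (a), every load survives and precedes the guard. All stored values are constants of $\mathcal D$, so every load returns its expected value. In particular, $F\leftarrow1$ is executed, and the same argument applies to the echo thread.

*There is a matching.* By (b), the loads of the echo thread are executed in their original order, and return $m_1,0,m_2,0,\dots$. The letters $m_j$ are non-zero, so they are read from distinct sends of the control thread, in increasing order. Likewise, the receptions of the control thread read from distinct sends of the echo thread, in increasing order. Composing these maps gives a strictly increasing, letter-preserving map from the receptions of the control thread to its sends.

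For a reception and its image, the run executes in this order: the store of the letter into $X$, its load by the echo thread, its store into $Y$, and its load by the control thread. If the reception preceded the send in the original path, the last of these accesses would precede the first. So the map is a matching.

*No message is lost.* The variable $Z$ changes only once, from 0 to 1. As $z=1$ and $z'=0$, the load $z'\leftarrow Z$ precedes $z\leftarrow Z$ in the derivative.

Write $c_0$ and $z'_0$ for the initial indeterminates of $c$ and $z'$, and $\xi$ for that of the load $z\leftarrow Z$. The assignment to $o$ has the symbolic value

$$c_0+\delta\,q(\xi)+q(z'_0).$$

It survives: rule 1 would need a second assignment to $o$, and rule 2 would need this value to be the initial value of $o$.

No other assignment has a symbolic value containing $z'_0$. If $z'\leftarrow Z$ came before the assignment to $o$, no variable would hold a value containing $z'_0$ when the latter is evaluated, contradicting (a). So the assignment to $o$ precedes $z'\leftarrow Z$, and hence $z\leftarrow Z$. Its symbolic value cannot then contain $\xi$, which forces $\delta=0$. ∎

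### A.6. Proof of Theorem 4.4

**The sets $\{3\}$ and $\{3,4\}$.** Applications of rules 3 and 4 commute. Those of rule 4 can thus be performed last, and then undone as in A.2. Rule 3 permutes each block separately. We guess an allowed permutation on entering each block, which takes polynomial space. Hardness was shown in A.2.

From now on, $R$ is $\{3,6\}$ or $\{3,4,6\}$.

**Lower bound.** Remove the factors $[z=1]$ and $[z'=0]$ from Fig. 3. The proof in A.5, with the loads of $Z$ and the arguments about $\delta$ left out, shows that this program is $R$-unsafe exactly when some sequence from $\sigma_0$ to $\sigma_f$ has a matching. This is reachability with a lossy queue, which is not primitive recursive [20].

**Normalizing derivations.** Call a pair $(s,s')$ of statements *swappable* if $s\cdot s'\rightsquigarrow s'\cdot s$ by a rule of $R$. The derivatives of a path are exactly its permutations in which every inverted pair is swappable. Indeed, an inverted pair must have been swapped at some step, and such a permutation can be reached by bubble sort.

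Let $p'$ be a derivative of $p$. Let $p''$ be obtained from $p$ by ordering the statements of each block as in $p'$. By the above, $p''$ is a $\{3\}$-derivative of $p$, and $p'$ is an $R$-derivative of $p''$.

A store cannot overtake a guard, and a guard cannot overtake an assignment. So a store overtakes only statements of its own block. From $p''$ to $p'$, therefore, no store overtakes any statement. The $\{3\}$-derivatives of a thread's control paths are recognized by a computable finite automaton.

**A machine with history.** A configuration contains:

- for each thread, a state of this automaton and the values of its local variables;
- a sequence $\mu_0\cdots\mu_k$ of valuations of the shared variables;
- a pointer $\pi_t(s)\in\{0,\dots,k\}$ for each thread $t$ and each of its finitely many statements $s$.

Initially, $k=0$ and all values and pointers are 0.

To execute a statement $s'$, thread $t$ gives it an *index* $i$. If $s'$ is a store, the updated valuation is appended to the history and $i=k+1$. Otherwise, $i\le k$ is chosen so that $i\ge\pi_t(s)$ whenever $(s,s')$ is not swappable. A load reads from $\mu_i$, and a guard must hold. Finally, $\pi_t(s')$ becomes $\max(\pi_t(s'),i)$.

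Suppose that this machine stores 1 into $E$. Sort the executed statements of each thread stably by index. Every inverted pair is swappable, so we obtain derivatives. Interleave the statements by increasing index, putting first the store that created each index. Swaps preserve the flow of local values. By induction, each load of index $i$ sees $\mu_i$ and all statements compute the same values as in the machine. This gives a successful run.

Conversely, take a successful run of paths $p'$, with $p''$ as above. Give each executed statement as index the number of stores executed up to and including it. For each store of the run in turn, let the machine advance its thread along $p''$ up to and including that store. The statements met before the store also precede it in $p'$, so their indices already exist. Pairs that are not swappable keep their order in $p'$, so the pointer constraints hold. The machine thus stores 1 into $E$.

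**Decidability.** We use the following result [4, 12]. Consider a transition system with a decidable well-quasi-order $\preceq$ that is a simulation. Assume that, for each configuration $C$, one can compute a finite basis of the set of configurations having a successor above $C$. Then reachability of an upward-closed set given by a finite basis is decidable.

Let $C\preceq C'$ if the automaton states and local values agree, and the history of $C$ embeds as a subsequence in that of $C'$, preserving every pointer and the last position. Marking these positions in the letters, Higman's lemma shows that $\preceq$ is a well-quasi-order. It is a simulation: a store is matched by the same store, and any other step by using the image of its index.

Suppose that $C_1$ has a successor above $C$. Delete from the history of $C_1$ all positions except the last one, those of the pointers, the chosen index, and those used to embed $C$. The result is below $C_1$ and still has a successor above $C$. Its history is no longer than that of $C$ plus the number of pointers plus two. A finite basis can therefore be computed by enumeration.

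Finally, the configurations whose last valuation has $E=1$ form an upward-closed set, whose basis is computed in the same way. ∎

### A.7. Proof of Theorem 4.5

In the successful runs built in A.4 and A.5, one thread is left untransformed: thread 1 in Fig. 2, and the echo thread in Fig. 3. Give it the higher priority, and insert a **yield** before each of its accesses and at its end.

The scheduler can realize the order of accesses of these runs. The high thread sleeps before each access, the low thread runs until that access is due, and the high thread then wakes up. The low thread contains no **yield**, so its transformations remain valid.

Conversely, take a successful scheduled run of derivatives and erase every **yield**. Each transformation step remains valid. We obtain a successful run of derivatives of the original program, to which A.4 or A.5 applies. ∎
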